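\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\begin{document}
\title{Corrected Pearson residuals with exponentially small error in generalized linear models of growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing corrections of Pearson residuals in continuous generalized linear models reproduce the distribution of the true residual to order $n^{-1}$, for a fixed number $p$ of regression parameters. We construct a corrected residual whose error in total variation, on any fixed interval inside the support, is at most $C\exp(-c/h)$, where $h$ is the largest leverage. It is a nonrandomized statistic. The link and the density are assumed analytic, and the dispersion may be unknown. For balanced designs the bound is $C\exp(-cn/p)$ and holds for $p$ up to order $n^{2/3}/(\log n)^{1/3}$. We prove that the order $n/p$ of the exponent cannot be improved. For fixed $p$, the leading term of the correction is that of Cordeiro and Simas. Bounds on the whole line are given for normal and gamma models.
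\end{abstract}

\section{Introduction}

A residual is judged against a reference distribution, usually that of the unobservable quantity it estimates. Fitting the model changes this distribution, and the change grows with the number of fitted parameters. It matters most when many residuals are screened and small tail probabilities are needed. It is therefore natural to ask how completely the effect of estimation can be removed.

In a continuous generalized linear model (GLM) the responses $Y_1,\ldots,Y_n$ are independent, with Lebesgue densities
\begin{equation}\label{model}
\pi(y;\gamma_j)=\exp[\phi\{y\theta_j-b(\theta_j)\}+c(y,\phi)].
\end{equation}
The mean is $\mu_j=b'(\theta_j)=\mu(\eta_j)$, where $\eta_j=x_j^T\beta$, and the variance is $V_j/\phi$, where $V_j=V(\mu_j)$. The matrix $X$ with rows $x_j^T$ has rank $p<n$. We write $\gamma_j=\eta_j$ if $\phi$ is known and $\gamma_j=(\eta_j,\phi)$ if it is not. The true Pearson residual is $\varepsilon_i=(Y_i-\mu_i)/V_i^{1/2}$, and inserting maximum likelihood estimates (MLEs) gives the Pearson residual $R_i$. The largest leverage is
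$$h=\max_j x_j^T(X^TX)^{-1}x_j\ \ge\ p/n .$$
We call a sequence of designs balanced if $h=O(p/n)$.

Cox and Snell (1968) expanded the first two moments of general residuals, and Loynes (1969) showed how to correct their whole distribution to order $n^{-1}$. For Pearson residuals in GLMs, Cordeiro (2004) adjusted the mean and variance. Cordeiro and Simas (2009) found an explicit function $\rho_i$ such that $R_i'=R_i+\rho_i(R_i)$ has the density of $\varepsilon_i$ to order $n^{-1}$. Rocha and Simas (2016) carried this result over to nonlinear predictors, and Scudilio and Pereira (2017) proposed an adjustment of the quantile residuals of Dunn and Smyth (1996). These expansions are for fixed $p$. The error of $R_i'$ is of exact order $n^{-2}$ even for a normal sample of known variance $\sigma^2$, where $R_i'$ is normal with variance $\sigma^2(1-n^{-1})\{1+(2n)^{-1}\}^2$.

Correcting a deletion residual is closely related to calibrating a prediction limit. There, Barndorff-Nielsen and Cox (1996) removed the $n^{-1}$ term analytically. The bootstrap calibration of Beran (1990), which can be iterated, gives errors of higher polynomial order in fixed dimension. Exact results are available under special structure, such as invariance or a suitable sufficient statistic (O'Reilly and Quesenberry, 1973), but a general link provides neither. In growing dimension, Lin et al.\ (2024) proved asymptotic normality of jackknife-corrected estimators, including those in GLMs, when $n$ exceeds roughly $p^{3/2}$.

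Our aim is to find the best accuracy that a corrected Pearson residual can have. For balanced designs the answer is $\exp(-cn/p)$, up to the value of $c$. Several ideas in the proof have antecedents. Derivatives with respect to case weights are the infinitesimal jackknife of Jaeckel (1972); see Withers and Nadarajah (2009) for bias corrections of any fixed order. Complex noise was used to remove bias in normal models by Stefanski, Novick and Devanarayan (2005). Our alternating sum over deletions is a discrete analogue of the Wick product (Janson, 1997). Solving an equation in an algebra of formal series and then truncating follows the calculus of analytic symbols (Boutet de Monvel and Kr\'ee, 1967). The lower bounds use analytic continuation, in the tradition of Linnik (1968). The main work lies in bounding deletion differences of all orders up to $c/h$, for unbounded responses, with constants free of $p$.

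Section 2 defines the corrected residuals and Section 3 states the main theorem. Section 4 treats the usual continuous models. In Section 5 we recover the correction of Cordeiro and Simas as the leading term. Section 6 gives the lower bounds, and Section 7 concludes. The main theorem is proved in the Appendix.

\section{Higher-order correction of Pearson residuals}

Fix $i$ and let $I=\{1,\ldots,n\}\setminus\{i\}$. Define
$$y(x,\gamma)=\mu(\eta)+xV(\mu(\eta))^{1/2},\qquad
\Lambda(q,\gamma)=\int_{y(x,\gamma)}^{q}\pi(y;\gamma)\,dy,$$
where the dependence of $\Lambda$ on $x$ is suppressed. If $Q(x)$ is computed from $(Y_j)_{j\in I}$, then
\begin{equation}\label{target}
P\{Y_i\le Q(x)\}-P(\varepsilon_i\le x)=E\,\Lambda(Q(x),\gamma_i).
\end{equation}
We look for an increasing $Q$ that makes the right side small, and then solve $Q(x)=Y_i$.

For $D\subset I$, let $w^D$ be the vector of case weights equal to $0$ on $D$ and $1$ on $I\setminus D$. For $w$ near $w^D$, let $\hat\gamma(w)$ be the estimate of $\gamma_i$ given by the weighted likelihood equations. These equations may have several roots, so we specify one. Let $\tilde\beta$ solve $\sum_{j\in I}x_j\{Y_j-\mu(x_j^T\beta)\}=0$. If $\phi$ is unknown, let $\tilde\phi$ solve its likelihood equation on $I$ at $\tilde\beta$. By monotonicity these pilot equations have at most one solution. At $w^D$ we take the likelihood root closest to the pilot in the distance $\max_j|\gamma_j-\tilde\gamma_j|$, and we continue it smoothly in $w$.

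For $k\ge0$ put
\begin{equation}\label{Lk}
\Lambda_k(q,D)=(-1)^k\sum_{|\alpha|=k}\ \prod_{j}\frac{1-\alpha_j}{\alpha_j!}\ \,
\partial_w^\alpha\Lambda(q,\hat\gamma(w))\Big|_{w=w^D},
\end{equation}
where the multi-indices $\alpha$ are supported on $I\setminus D$. Thus $\Lambda_0$ is the plug-in estimate, $\Lambda_1=0$, and $\Lambda_2$ is the infinitesimal jackknife bias correction. The higher terms are designed to remove the remaining bias for fixed $q$. To allow $q$ to depend on the data, we seek formal power series $Q(t,D)=\sum_{m\ge0}t^mQ_m(D)$, with $Q_0(D)=y(x,\hat\gamma(w^D))$, such that for every $D$
\begin{equation}\label{rec}
\sum_{k\ge0}t^k\sum_{S\subset I\setminus D}(-t)^{|S|}\sum_{A,B\subset S}(-1)^{|A|+|B|}
\Lambda_k\big(Q(t,D\cup A),\,D\cup B\big)=0 .
\end{equation}
For $m\ge1$, the coefficient of $t^m$ is $\pi(Q_0(D);\hat\gamma(w^D))\,Q_m(D)$ plus terms involving only $Q_0,\ldots,Q_{m-1}$. Hence (\ref{rec}) is an explicit recursion. It gives $Q_m(D)$ in terms of fits that delete $D$ and at most $m$ further cases. We write $Q_m$ for $Q_m(\emptyset)$.

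Choose an order $M\ge1$ and a compact interval $J$, which we call the window. Put
\begin{equation}\label{def}
Q(x)=\sum_{m=0}^MQ_m\quad(x\in J),\qquad R_i^\star=Q^{-1}(Y_i).
\end{equation}
Here $Q$ is extended continuously to the line so that $Q-Q_0$ is constant on each side of $J$. If a required quantity is undefined, or if $Q$ is not continuous and strictly increasing, we set $R_i^\star=0$. The corrected residual $R_i^\star$ involves no unknown parameter and no randomization.

\section{The distribution of the corrected residuals}

We make two assumptions.

\medskip\noindent
(A1) The inverse link is real analytic on an open interval, with nonzero derivative. All $\gamma_j$ lie in a fixed compact set $\Gamma$, corresponding to interior points of the canonical parameter space. If $\phi$ is unknown, (\ref{model}) is a minimal two-parameter exponential family with $c(y,\phi)=\phi d_0(y)+d_1(y)+d_2(\phi)$.

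\medskip\noindent
(A2) The window $J$ is interior to the support of $\varepsilon_i$. There are $c_0>0$ and $r\in(0,1]$ with the following property. For each $x_0\in J$ there is $\varsigma>0$ such that, with $y_0=y(x_0,\gamma_i)$, the functions
$$\frac{\pi(y_0+\varsigma q;\gamma_i+rg)}{\pi(y_0;\gamma_i)}\qquad\hbox{and}\qquad
\frac{y(x_0+\varsigma s,\gamma_i+rg)-y_0}{\varsigma}$$
extend holomorphically to $|q|,|s|,|g|<c_0$ and are bounded there by $1/c_0$.

\medskip
If $c(y,\phi)$ is analytic in $y$, and $J$ is fixed and bounded away from the boundary of the support, then (A2) holds with $r=\varsigma=1$. The scales $r$ and $\varsigma$ are needed only for growing windows. Throughout, $n\ge3$, and $c,C$ denote positive constants that depend only on the family, the link, $\Gamma$ and $c_0$. Their values may change from line to line.

Let $d_J$ be the supremum of $|P(R_i^\star\in A)-P(\varepsilon_i\in A)|$ over all Borel sets $A\subset J$ and all half-lines $A=(-\infty,x]$ with $x\in J$. Put
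$$\Delta=\{hM+(h+ph^2)\log n\}^{1/2}.$$

\begin{theorem}\label{main}
Assume (A1), (A2) and $h\log^3n\le1$. If $\omega\ge2$ and $\omega^8\Delta\le cr$, then
\begin{equation}\label{bound1}
d_J\le C\omega^{-M}.
\end{equation}
In particular, there is a constant $c_1>0$ such that, if $(h+ph^2)\log n\le c_1r^2$ and $M=\lfloor c_1r^2/h\rfloor$, then
\begin{equation}\label{bound2}
d_J\le C\exp(-cr^2/h).
\end{equation}
\end{theorem}

The second statement is the first with $\omega=2$. For a balanced design and a fixed window it reads
$$d_J\le C\exp(-cn/p)\qquad\hbox{for }\ p\le c\,n^{2/3}/(\log n)^{1/3},$$
where the constants now depend also on the bound for $nh/p$. If $p\le n^{a}$ with $a<2/3$, we may instead take $\omega$ to be a small power of $n$. Then (\ref{bound1}) shows that any prescribed polynomial accuracy is reached with a fixed $M$.

The proof uses only two properties of $y(x,\gamma)$, namely (A2) and $\partial y/\partial x\ge c$. On a fixed window it therefore applies also when $y(x,\gamma)$ is the $\Phi(x)$ quantile of $\pi(\cdot\,;\gamma)$. This gives a corrected quantile residual that is standard normal to the same accuracy, whether or not $\phi$ is known.

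\section{Some special models}

The identity, log, reciprocal and inverse square links are analytic, and so are the normal, gamma and inverse Gaussian densities. Theorem \ref{main} applies to all these models with $r=1$ on a fixed window. For the first two families we can also let the window grow. Let $L\ge1$.

\subsection{Normal models}
Take $J=[-L^{1/2},L^{1/2}]$ and $r=\varsigma=1/L$. Under the perturbations in (A2), $\phi(y-\mu)^2$ changes by $O(1)$ and $y(x,\gamma)=\mu+x$ changes by $O(\varsigma)$. So (A2) holds with $c_0$ free of $L$. Also $P(\varepsilon_i\notin J)\le Ce^{-cL}$.

\subsection{Gamma models}
Take $J=[-1+e^{-L},L]$, $r=1/L$ and $\varsigma=(1+x_0)/L$. Now $y(x,\gamma)=\mu(1+x)$ changes by $O(\varsigma)$. Since $y_0+|\log y_0|\le CL$ and $\varsigma/y_0\le C/L$, the function $(\phi-1)\log y-\phi y/\mu$ changes by $O(1)$. Again (A2) holds with $c_0$ free of $L$, and $P(\varepsilon_i\notin J)\le Ce^{-cL}$.

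The total variation distance on the whole line is at most $2d_J+2P(\varepsilon_i\notin J)$. Choosing $L=h^{-1/3}$ in (\ref{bound2}) gives the following result.

\begin{corollary}
Consider a normal or gamma model satisfying (A1), with $(h^{1/3}+ph^{4/3})\log n\le c$. With the above windows and $M=\lfloor c_1h^{-1/3}\rfloor$,
$$\sup_{A\subset\mathbb R}|P(R_i^\star\in A)-P(\varepsilon_i\in A)|\le C\exp(-ch^{-1/3}).$$
\end{corollary}

\subsection{Inverse Gaussian models}
The support of $\varepsilon_i$ is $(-\mu_i^{-1/2},\infty)$. Bound (\ref{bound2}) holds with $r=1$ on any fixed window bounded away from $-\mu_i^{-1/2}$. We show in Section 6 that no statistic has this accuracy on the whole line.

\section{Comparison with the correction of Cordeiro and Simas}

We now show that $R_i^\star$ estimates $\varepsilon_i$ and refines $R_i'$. Let $e_1(x)$ and $e_2(x)$ be the first two derivatives of $(y-\mu)/V^{1/2}$ with respect to $\eta$, at $\eta=\eta_i$ and $y=y(x,\gamma_i)$. Let $f$ be the density of $\varepsilon_i$ and $B_i$ the $n^{-1}$ bias of the MLE of $\eta_i$. Put $z_{ii}=x_i^T(X^TWX)^{-1}x_i$, where $W={\rm diag}(\mu_j'^2/V_j)$. The correction of Cordeiro and Simas (2009) can be written as
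\begin{equation}\label{rho}
\rho_i(x)=-e_1\big(B_i+z_{ii}\mu_i'V_i^{-1/2}x\big)+\frac{z_{ii}}{\phi}
\Big(e_1\frac{de_1}{dx}-\frac{e_2}{2}+\frac{e_1^2f'}{2f}\Big).
\end{equation}

\begin{theorem}\label{agree}
Let $n\to\infty$ under the conditions for (\ref{bound2}), with $J$ fixed and $r=\varsigma=1$.

(a) $R_i^\star-\varepsilon_i=O_p[\{(h+ph^2)\log n\}^{1/2}]$.

(b) If $p$ is fixed and $h=O(n^{-1})$, then $R_i^\star=R_i+\rho_i(R_i)+O_p(n^{-3/2})$ on the event $R_i^\star\in J$.
\end{theorem}

\begin{proof}
The coefficients $Q_m$ do not depend on $M$. For every pair $(M,\omega)$ allowed in Theorem \ref{main}, inequality (\ref{qbound}) of the Appendix gives, with probability at least $1-\omega^{-M}$,
\begin{equation}\label{coef}
|Q_0-y(x,\gamma_i)|+\sum_{m=1}^M\omega^m|Q_m|\le C\omega^6\Delta\qquad(x\in J).
\end{equation}

(a) Use (\ref{coef}) with $\omega=2$, once with order $M$ and once with order $M'=\lfloor\log n\rfloor$. The terms beyond $M'$ sum to at most $C2^{-M'}\le Ch^{1/2}$. So $Q(x)-y(x,\gamma_i)$ has the stated order uniformly on $J$. By Lemma \ref{root}, with order $M'$, and the definition of the extension, the same holds on every bounded set. The Appendix also shows that $Q'\ge c$ with probability tending to one. Evaluating at $x=\varepsilon_i$ proves (a).

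(b) Use (\ref{coef}) with $(M,2)$ and with $(\lceil3\log n\rceil,n^{1/17})$. This gives $\sum_{m=34}^M|Q_m|=O_p(n^{-2})$.

For the remaining terms, write $\tilde O_p$ for $O_p$ up to a power of $\log n$. By Lemma \ref{root}, (\ref{facts}) and the exponential tails of the data, with probability tending to one $\hat\gamma(w)$ is holomorphic and bounded for $\sum_j|w_j-1|\le cn/\log n$. By Cauchy's inequalities, each derivative or difference in a weight thus gains a factor $\tilde O_p(n^{-1})$. Say that a function of $D$ has order $k$ if, for each fixed $s\ge0$ and bounded $|D|$, its mixed differences in $s$ distinct indices are uniformly $\tilde O_p(n^{-k-s})$.

Orders add under multiplication. Only $O(n^{\lfloor k/2\rfloor})$ coefficients in (\ref{Lk}) are nonzero, so $\Lambda_k$ and its derivatives in $q$ have order $\lceil k/2\rceil$. The sum over $|S|=s$ in (\ref{rec}) raises the order by $s$, since it has $O(n^s)$ terms, each with $2s$ differences. Indeed, a further difference in an index $j$ gains $\tilde O_p(n^{-1})$ if $j\notin S$, and only $O(n^{s-1})$ sets $S$ contain $j$. By induction, $Q_m$ has order $\lceil m/2\rceil$.

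Let $\dot\gamma_j$ and $\ddot\gamma_j$ be the first two derivatives of $\hat\gamma$ in $w_j$ at $w^\emptyset$. The terms of order one in (\ref{rec}) give
$$\pi\,(Q-Q_0)=\sum_j\Big\{(\Lambda_{q\gamma}^T\dot\gamma_j)(y_\gamma^T\dot\gamma_j)
+\tfrac12\Lambda_\gamma^T\ddot\gamma_j+\tfrac12\dot\gamma_j^T\Lambda_{\gamma\gamma}\dot\gamma_j\Big\}+\tilde O_p(n^{-2}),$$
where subscripts denote partial derivatives. Differentiating the identity $\Lambda(y(x,\gamma),\gamma)=0$ twice, and using that $y$ is free of $\phi$, we obtain
\begin{equation}\label{Qexp}
Q=Q_0-y_\eta\hat B-\tfrac12\hat v\,(y_{\eta\eta}+y_\eta^2\pi_y/\pi)+\tilde O_p(n^{-2}),
\end{equation}
with $\hat v=\sum_j\dot\eta_j^2$ and $\hat B=\frac12\sum_j\ddot\eta_j$.

If $U_j$ is the $j$th score for $\beta$ and $\mathcal J=-\sum_kU_k'$, then $\dot\beta_j=\mathcal J^{-1}U_j$ and $\ddot\beta_j=\mathcal J^{-1}(2U_j'\dot\beta_j+\sum_kU_k''[\dot\beta_j,\dot\beta_j])$. Replace the sample averages in $\hat v$ and $\hat B$ by their expectations at the true parameter. This changes both by $O_p(n^{-3/2})$ and yields $z_{ii}/\phi$ and the formula of Cox and Snell (1968) for $B_i$.

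Implicit differentiation gives $y_\eta=-V^{1/2}e_1$ and $y_{\eta\eta}=V^{1/2}(2e_1\,de_1/dx-e_2)$. Also $\pi_y/\pi=V^{-1/2}f'/f$. Solving $Q(x)=Y_i$ in (\ref{Qexp}) therefore gives
$$R_i^\star=Q_0^{-1}(Y_i)-e_1B_i+\frac{z_{ii}}{\phi}\Big(e_1\frac{de_1}{dx}-\frac{e_2}{2}+\frac{e_1^2f'}{2f}\Big)+O_p(n^{-3/2}),$$
where the functions may be evaluated at $R_i$. Restoring case $i$ changes the estimate of $\eta_i$ by $z_{ii}\mu_i'V_i^{-1/2}R_i+O_p(n^{-3/2})$. So $Q_0^{-1}(Y_i)=R_i-e_1z_{ii}\mu_i'V_i^{-1/2}R_i+O_p(n^{-3/2})$, and (b) follows from (\ref{rho}).
\end{proof}

\section{Lower bounds}

Some models admit exact residuals, so a lower bound must concern particular models. Split $n\ge2p$ cases into $p$ groups whose sizes differ by at most one, with case 1 in the first group. Let the $k$th covariate equal $2$ on the $k$th group and $0$ elsewhere, except that the first covariate equals $1$ for case 1. This design is balanced.

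\begin{theorem}\label{lower}
There is an absolute constant $C$ such that the following hold for every statistic $\tilde R$, randomized or not.

(a) Take the normal model with log link, $\phi=1$ and the above design. If $P(|\tilde R-\varepsilon_1|>1)\le10^{-3}$ at $\beta=0$, then
$$\sup_{\beta\in[-1,1]^p}|P(\tilde R\le0)-P(\varepsilon_1\le0)|\ge\exp(-Cn/p).$$

(b) Take an inverse Gaussian sample with common mean $\mu$ and $\phi=1$. Then
$$\sup_{1/2\le\mu\le2}|P(\tilde R\le-1)-P(\varepsilon_1\le-1)|\ge\exp(-Cn^{1/3}).$$
\end{theorem}

Part (a) covers every consistent estimate of the true residual, so the order of the exponent in (\ref{bound2}) is optimal on fixed windows. Part (b) shows that the window cannot in general be replaced by the whole line.

\begin{proof}
We use the two-constants theorem. If a holomorphic function is bounded by $K\ge1$ on a disc and by $\delta$ on a segment inside it, then at another point of the disc it is bounded by $\delta^aK$. Here $a>0$ is the harmonic measure of the segment, which is invariant under scaling. In each part let $\delta$ be the supremum in question.

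(a) Put $\beta_2=\cdots=\beta_p=0$, and let $m$ be the size of the first group. Let $\Psi(u,v)$ be the probability of $\tilde R\le0$ when $Y_1$ has mean $u$ and the rest of its group has mean $v$. This function is entire, and $|\Psi(u,v)|\le\exp\{({\rm Im}\,u)^2/2+m({\rm Im}\,v)^2/2\}$. So $\Psi(e^s,e^{2s})-1/2$ is bounded by $e^{Cm}$ for $|s|<4$, and by $\delta$ on $[-1,1]$. At the point $s=\pi\sqrt{-1}$ we get
$$|\Psi(-1,1)-1/2|\le\delta^ae^{Cm}.$$
The likelihood ratio of $(u,v)=(-1,1)$ to $(1,1)$ has second moment $e^4$. The event $\tilde R>0$ implies $Y_1>0$ or $|\tilde R-(Y_1-1)|>1$. By the Cauchy--Schwarz inequality,
$$1-\Psi(-1,1)\le\Phi(-1)+(e^4\,10^{-3})^{1/2}<0.4 .$$
Hence $\delta^ae^{Cm}\ge0.1$.

(b) Let $\Psi(\theta)=P_\theta(\tilde R\le-1)$, where $\theta=-1/(2\mu^2)$, and let $s=n^{-1/3}/10$. On the disc $|\theta+1/2|<2s$ this function is holomorphic, and
$$|\Psi(\theta)|\le\exp[n\{b({\rm Re}\,\theta)-{\rm Re}\,b(\theta)\}]\le e^{Cns^2}.$$
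For $\mu\ge1$ we have $P(\varepsilon_1\le-1)=0$, so $|\Psi|\le\delta$ on $[-1/2,-1/2+s]$. At $\theta=-1/2-s$ we have $\mu-\mu^{3/2}\ge cs$, so $P(\varepsilon_1\le-1)\ge P(Y_1\le cs)\ge e^{-C/s}$. Therefore $e^{-C/s}\le\delta+\delta^ae^{Cns^2}$, which proves the claim.
\end{proof}

\section{Conclusion}

The correction of Cordeiro and Simas is the first term of a series that can be computed from the data. Truncated at an order proportional to $1/h$, the series gives a residual whose distribution on a fixed window matches that of the true residual to within $C\exp(-c/h)$. For balanced designs with $p$ up to order $n^{2/3}/(\log n)^{1/3}$, no consistent residual has a worst-case exponent of larger order.

The results concern the marginal distribution of each residual. The constants have not been evaluated, and the cost of the recursion grows quickly with $M$, so only small orders are practical. We do not know whether the restriction on $ph^2$ can be removed by using another estimator, or whether the exponent in Corollary 1 is optimal.

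\section*{Appendix}

We prove Theorem \ref{main}. We first extend the estimator to complex data and bound its deletion differences. We then solve (\ref{rec}) in a Banach algebra and compute the expectation in (\ref{target}). Euclidean and operator norms are both written $|\cdot|$, sums over $j$ run over $I$, and $\ell=\log n$. By hypothesis $hM\le\Delta^2$ is small.

\subsection*{A.1\quad A seminorm for the data}

After a linear reparametrization, $X^TX={\rm Id}$. If $\phi$ is known, put $X_j=x_j$, $\vartheta=\beta$ and $\xi_j=(1,Y_j)^T$. Otherwise let $X_j$ be the $(p+1)\times2$ block diagonal matrix with blocks $x_j$ and $n^{-1/2}$, and put $\vartheta=(\beta,n^{1/2}\phi)$ and $\xi_j=(1,Y_j,d_0(Y_j))^T$. Then $\gamma_j=X_j^T\vartheta$, $|X_j|^2\le h$ and $\frac12{\rm Id}\preceq\sum_jX_jX_j^T\preceq{\rm Id}$. The likelihood equations at $\vartheta+\delta$ are
\begin{equation}\label{score}
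U(\delta,\xi)=\sum_jX_j\psi(\gamma_j+X_j^T\delta)\,\xi_j=0,
\end{equation}
where the matrix function $\psi$ is holomorphic and bounded on a fixed complex neighbourhood of $\Gamma$. Case weights replace $\xi$ by $w\xi=(w_j\xi_j)$.

Let $\xi^0=E\xi$ and $\Omega=-\partial_\delta U(0,\xi^0)$. Then $\psi(\gamma_j)\xi_j^0=0$ and $|\Omega^{-1}|\le C$. The pilot equations have the same form and properties with another $\psi$; their $\Omega$ is $\sum_jX_j\,{\rm diag}(\mu_j',-d_2'')X_j^T$, the second entry being absent if $\phi$ is known. From now on $\xi$ is a complex variable and the observed array is $\xi^0+Z$. By (A1), $E\exp(c|Z_j|)\le C$.

Put $|\delta|_X=\max_{j\le n}|X_j^T\delta|$, $\delta_1(z)=\Omega^{-1}U(0,z)$, $H(z)=\partial_\delta U(0,z)$ and $|z|_1=\sum_j|z_j|$. Define the seminorms
\begin{align*}
\sigma(z)&=\Big|\sum_j|z_j|^2X_jX_j^T\Big|^{1/2},&
K(z)&=\inf_{z=u+v}\{|u|_1/M+\sigma(v)\},\\
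N_1(z)&=\max\Big\{\frac{|\delta_1(z)|}{\sqrt p},\frac{|\delta_1(z)|_X}{\sqrt{h\ell}},\frac{|H(z)|}{\sqrt{h\ell}}\Big\},&
N_2(z)&=\sup_{|e|=1}\sum_j|z_j|\,|X_j^Te|,
\end{align*}
where the maximum in $N_1$ also runs over both choices of $\psi$. Finally let
$$\|z\|=K(z)+\inf_{z=z'+z''}\{N_1(z')+N_2(z'')/\sqrt M\}.$$
The seminorm $K$ is a matrix version of the interpolation norm used for random sums by Montgomery-Smith (1990). It depends only on the $|z_j|$ and increases with them. Also $K(\xi^0)\le C$. The Cauchy--Schwarz inequality and $hM\le1$ give, for $|D|\le2M$,
\begin{equation}\label{facts}
\|z\|\le2|z|_1/M,\qquad\|1_Dz\|\le3K(z),\qquad\Big|\sum_j|z_j|X_jX_j^T\Big|\le K(z).
\end{equation}
For $\cB\subset I$ put $K_\cB(z)=|1_\cB z|_1/M+\sigma(1_{I\setminus\cB}z)$. Then $K\le\min_\cB K_\cB\le2K$, as is seen by taking $\cB=\{j:|u_j|>|v_j|\}$.

We use three known results. In them $s_j$ are independent random signs and the matrices are $d\times d$.
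\begin{itemize}
\item[(i)] For fixed $B_j$, $E|\sum s_jB_j|\le\{2v\log(2d)\}^{1/2}$, where $v=\max(|\sum B_jB_j^*|,|\sum B_j^*B_j|)$. For independent positive semidefinite $B_j$ with $|B_j|\le L$, $E|\sum B_j|\le2|\sum EB_j|+L\log d$ (Tropp, 2015, Theorems 4.1.1 and 5.1.1).
\item[(ii)] A seminorm of $(s_j)$ with Euclidean Lipschitz constant $L$ differs from its median by more than $t$ with probability at most $4\exp\{-t^2/(8L^2)\}$ (Ledoux and Talagrand, 1991, Theorem 4.7).
\item[(iii)] A vector $T$ of independent standard two-sided exponential variables satisfies $P(T\notin A+6\sqrt t\,\mathbb B_2+9t\,\mathbb B_1)\le e^{-t}/P(T\in A)$, where $\mathbb B_k$ is the unit ball of $\ell^k$ (Talagrand's inequality, in the form of Maurey, 1991).
\end{itemize}

\begin{lemma}\label{conc}
If the $z_j$ are independent and centred, then $E\|z\|^{2M}\le C^{2M}EK(z)^{2M}$. Moreover, $E\|Z\|^{2M}\le C^{2M}$.
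\end{lemma}

\begin{proof}
By symmetrization it suffices to treat $sz$ with $z=u+v$ fixed. We have $\|su\|\le2|u|_1/M$ and $K(sv)\le\sigma(v)$. The infimum in $\|sv\|$ is a seminorm of $s$ with Lipschitz constant at most $\sigma(v)/\sqrt M$, because $N_2(sv)\le|s|\sigma(v)$. By (ii), it remains to show that $EN_1(sv)\le C\sigma(v)$. First, $E|\delta_1(sv)|^2\le Cp\,\sigma(v)^2$. Second, each component of $X_k^T\delta_1(sv)$ is a sum of random signs with variance at most $Ch\sigma(v)^2$. So the maximum over $k$ has mean at most $C\sqrt{h\ell}\,\sigma(v)$. Third, (i) applies to $H(sv)$ with variance parameter at most $Ch\sigma(v)^2$.

For the second claim, couple $Z$ with $T$ so that $|Z_j|\le C(1+|T_j|)$. Truncating $T_j$ at $2\ell$ and using (i) with $h\ell^3\le1$ gives $P\{\sigma(T)\le C\}\ge1/2$. Since $\sigma(v)^2\le h\sum_j|v_j|^2$, (iii) gives
$$P\{K(T)>C+6\sqrt{ht}+9t/M\}\le2e^{-t}.$$
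Integration yields $EK(Z)^{2M}\le C^{2M}$.
\end{proof}

\subsection*{A.2\quad The estimator for complex data}

\begin{lemma}\label{root}
There is a constant $c_2$ with the following property. Let $\lambda\ge1$, $\lambda^4\Delta\le c$, $\tau=c_2/\lambda$ and $\|\xi-\xi^0\|\le4\lambda$. Then (\ref{score}) has exactly one root $\hat\delta(\xi)$ with $|\delta|_X\le\tau$. It is holomorphic in $\xi$ and real for real $\xi$. It satisfies $|\hat\delta|_X\le C\lambda^3\Delta\le\tau/4$ and $|\{\partial_\delta U(\hat\delta,\xi)\}^{-1}|\le C$.
\end{lemma}

\begin{proof}
Write $z=\xi-\xi^0=z'+z''$ with $N_1(z')\le5\lambda$ and $N_2(z'')\le5\lambda\sqrt M$. Since $|H(z'')|\le C\sqrt hN_2(z'')$, we have $|H(z)|\le C\lambda\Delta$. Since $K(\xi)\le C\lambda$, (\ref{facts}) gives
$$|\partial_\delta U(\delta,\xi)+\Omega-H(z)|\le C\lambda|\delta|_X.$$
For small $c_2$, the map $\delta\mapsto\delta+\Omega^{-1}U(\delta,\xi)$ therefore has derivative of norm at most $1/2$ on the convex set $|\delta|_X\le\tau$. This gives uniqueness and the bound on the inverse derivative.

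Start the iteration at $\delta_0=\delta_1(z')$, for which $|\delta_0|\le5\lambda\sqrt p$ and $|\delta_0|_X\le5\lambda\sqrt{h\ell}$. Then
$$U(\delta_0,\xi)=U(0,z'')+H(z'')\delta_0+H(z')\delta_0+\sum_jX_j\,O(|\xi_j|\,|X_j^T\delta_0|^2).$$
The first two terms are at most $CN_2(z'')$, and the third is at most $C\lambda^2\sqrt{ph\ell}$. For any splitting $\xi=u+v$, the last is at most $C\{\sqrt h|u|_1+\sigma(v)|\delta_0|_X|\delta_0|\}$. Thus $\sqrt h\,|U(\delta_0,\xi)|\le C\lambda^3\Delta$. As $|\delta|_X\le\sqrt h|\delta|$, the iterates stay in $|\delta|_X\le C\lambda^3\Delta$ and converge. The other claims follow from uniqueness and the implicit function theorem.
\end{proof}

Write $\hat\gamma(\xi)=\gamma_i+X_i^T\hat\delta(\xi)$. Suppose that the observed array, with and without the deletions $D$, lies in the above ball. Then the pilot is within $\tau/2$ of the root of Lemma \ref{root}, and farther than $3\tau/4$ from any other root. So this root is the one selected in Section 2.

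\subsection*{A.3\quad Deletion differences}

Let $\cD_L=\{D\subset I:|D|\le L\}$, where $L\le2M$. For a function $a$ on $\cD_L$ and $|D|+|S|\le L$, put
$$\partial_Sa(D)=\sum_{A\subset S}(-1)^{|A|}a((D\setminus S)\cup A).$$
Fix $\cB\subset I$, which will hold the unusually large observations. We sum absolute differences over indices in $\cB$ and squared differences over the others. For $A\subset\cB$ and $\kappa\ge1$ define
$$[a]_{A,k}^2=\max_{|D|\le L-|A|-k}\frac{(2M)^k}{k!}\sum_{T\subset I\setminus\cB,\ |T|=k}|\partial_{A\cup T}a(D)|^2,\qquad
\|a\|_\kappa=\sum_{|A|+k\le L}\kappa^{|A|+k}[a]_{A,k}.$$
This norm dominates $\max|a|$ and does not increase when $L$ is reduced. On $\cD_{L-k}$ define
$$\cW_k(a,b)(D)=\sum_{S\subset I\setminus D,\ |S|=k}\partial_Sa(D)\,\partial_Sb(D).$$

\begin{lemma}\label{alg}
We have $\|ab\|_\kappa\le\|a\|_\kappa\|b\|_\kappa$ and $\sum_k\omega^k\|\cW_k(a,b)\|_1\le\|a\|_1\|b\|_{1+2\omega}$.
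\end{lemma}

\begin{proof}
With $\triangle$ denoting symmetric difference, the product rule is
\begin{equation}\label{leib}
\partial_S(ab)(D)=\sum_{S_1\subset S}\partial_{S_1}a(D)\,\partial_{S\setminus S_1}b(D\triangle S_1).
\end{equation}
For $S=A\cup T$, group the terms by $A_1=S_1\cap\cB$ and $k_1=|S_1\setminus\cB|$. Apply the Cauchy--Schwarz inequality to the $\binom{k}{k_1}$ terms of a group, and then sum first over $T\setminus S_1$. The group contributes at most $[a]_{A_1,k_1}[b]_{A\setminus A_1,k-k_1}$ to $[ab]_{A,k}$. This proves the first inequality. The argument also covers the bilinear pairing of two $\ell^2$-valued functions.

For the second, fix $B\subset\cB$ and $m\ge0$. Consider the vectors
$$\vec a=\big(1\{D\cap(B\cup S)=\emptyset\}\,\partial_{B\cup S}a\big)_S,\qquad\vec b=(\partial_{B\cup S}b)_S,$$
indexed by $S\subset I\setminus\cB$ with $|S|=m$. Their pairing is the corresponding part of $\cW_{|B|+m}(a,b)$.

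We have $|\partial_{A\cup T}\vec a_S|\le|\partial_{A\cup B\cup T\cup S}a|$. A set of size $u=k+m-e$ equals $T\cup S$ for $\binom um\binom me$ pairs with $|T|=k$. Since $u\le2M$, we have $\binom um\le(2M)^m/m!$ and $u!/k!\le(2M)^{u-k}$. Hence
$$[\vec a]_{A,k}\le\Big\{\frac{(2M)^m}{m!}\Big\}^{1/2}\sum_{e=0}^{\min(k,m)}\binom me^{1/2}[a]_{A\cup B,k+m-e},$$
and so $\|\vec a\|_1\le2^{|B|+m}\{(2M)^m/m!\}^{1/2}\|a\|_1$.

On the other hand, $\partial_{A\cup T}\vec b_S$ vanishes unless $A\cup T$ and $B\cup S$ are disjoint. Therefore
$$\|\vec b\|_1\le\Big\{\frac{m!}{(2M)^m}\Big\}^{1/2}\sum_{A\supset B}\sum_{u\ge m}\binom um[b]_{A,u}.$$
Multiply the two bounds and sum over $B$ and $m$ with weights $\omega^{|B|+m}$. The binomial theorem gives the result.
\end{proof}

The next lemma is where dependence on the dimension is avoided.

\begin{lemma}\label{diff}
Let $\lambda$ be as in Lemma \ref{root}. Suppose that $\|\xi-\xi^0\|\le\lambda$, $K_\cB(v)\le\lambda$ and $\kappa\le\lambda$. Then each component of $D\mapsto\hat\gamma(\xi+1_Dv)-\gamma_i$, on $\cD_{2M}$, has $\|\cdot\|_\kappa$ norm at most $C\lambda^3\Delta$.
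\end{lemma}

\begin{proof}
For a vector-valued function $a=(a_j)$ on $\cD_{2M}$ define
$$\|a\|_{\rm op}=\sum_{A,k}\kappa^{|A|+k}\sup_{|e|=1}[e^Ta]_{A,k},\qquad
\|a\|_\infty=\sum_{A,k}\kappa^{|A|+k}\max_j[a_j]_{A,k}.$$
Clearly $\|Pa\|_{\rm op}\le|P|\,\|a\|_{\rm op}$ for a constant matrix $P$. For the coordinatewise product,
\begin{equation}\label{schur}
\|(a_jb_j)\|_{\rm op}\le\|a\|_\infty\|b\|_{\rm op}.
\end{equation}
To see this, repeat the argument after (\ref{leib}) for $\sum_je_ja_jb_j$. For fixed $S_1$, the sum over $T\setminus S_1$ is bounded by testing $b$ against the vector $(e_j\partial_{S_1}a_j(D))_j$. The squared lengths of these vectors, summed over $S_1\setminus\cB$ with weight $(2M)^{k_1}/k_1!$, total at most $\max_j[a_j]_{A_1,k_1}^2$.

Let $\chi_j(D)=1\{j\in D\}$, $\psi_j(g)=\psi(\gamma_j+X_j^T\hat\delta(\xi)+g)$ and $\Omega_*=-\partial_\delta U(\hat\delta(\xi),\xi)$. The point $\hat\delta(\xi)+\delta(D)$ is a root for the data $\xi+1_Dv$ exactly when, with $g_j=X_j^T\delta$,
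\begin{equation}\label{fix}
\Omega_*\delta=\sum_jX_j\{\psi_j(g_j)-\psi_j(0)-\psi_j'(0)[g_j]\}\xi_j+\sum_jX_j\psi_j(g_j)v_j\chi_j.
\end{equation}
Put $s=\sqrt h\|\delta\|_{\rm op}$. Each component of $(g_j)$ has $\|\cdot\|_\infty$ norm at most $s$. Expand $\psi_j$ in a power series, whose coefficients of degree $k$ are at most $C^{k+1}$.

In the first sum, attach a factor $|\xi_j|^{1/2}$ to the outer $X_j$ and another to one copy of $X_j^T\delta$. By (\ref{facts}), both resulting matrices have norm at most $C\lambda^{1/2}$. By (\ref{schur}), the part of degree $k\ge2$ has norm at most $C^k\lambda s^k/\sqrt h$.

In the second sum, $\|(\chi_j)_{j\notin\cB}\|_{\rm op}\le(1+\kappa)\sqrt{2M}$, while $\|\chi_j\|_\kappa\le1+\kappa$ for $j\in\cB$. So the part of degree $k\ge0$ has norm at most
$$C^{k+1}s^k\kappa\{\sqrt M\sigma(1_{I\setminus\cB}v)+\sqrt h|1_\cB v|_1\}\le C^{k+1}s^k\lambda^2\sqrt M.$$

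These estimates hold for the associated multilinear maps. Hence, for small $s$, the map defined by (\ref{fix}) sends $s$ to at most $C(\lambda s^2+\lambda^2\Delta)$ and has Lipschitz constant at most $C(\lambda s+\lambda^2\Delta)$. It has a fixed point with $s\le C\lambda^2\Delta$. By (\ref{facts}), $\|\xi+1_Dv-\xi^0\|\le4\lambda$, so uniqueness in Lemma \ref{root} identifies the resulting root with $\hat\delta(\xi+1_Dv)$. Multiply by $X_i^T$ and add the bound for $|\hat\delta(\xi)|_X$.
\end{proof}

\subsection*{A.4\quad Complex case weights}

Put $\lambda_0=C_1\omega$ and $\lambda=C_2\omega^2$, where first $C_1$ and then $C_2$ are chosen large. Put $\kappa=1+2\omega$ and $\nu=\lambda^3\Delta/r$. The hypothesis $\omega^8\Delta\le cr$ makes $\lambda^4\Delta$ and $\nu$ as small as required.

Fix $x_0\in J$ and a complex $x$ with $|x-x_0|\le c\varsigma$, and write $y_x=y(x,\gamma_i)$. By (A2) and Cauchy's inequalities,
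$$F(q,g)=\frac{\Lambda(y_x+\varsigma q,\gamma_i+rg)}{\varsigma\,\pi(y_x;\gamma_i)}=\sum_{l\ge0}q^lf_l(g)$$
is holomorphic and bounded on a fixed neighbourhood of the origin. Thus $|f_l|\le C^{l+1}$ there. Also $f_0(0)=0$ and $f_1(0)=1$. Put $\hat f_l(\xi)=f_l(\{\hat\gamma(\xi)-\gamma_i\}/r)$.

Let $\zeta_j=2\exp(\sqrt{-1}\,\Theta_j)$, where the $\Theta_j$ are independent with density proportional to $1+\cos\Theta$ on $[0,2\pi]$. Then
\begin{equation}\label{zeta}
E\zeta_j=1,\qquad E\zeta_j^k=0\quad(k\ge2),\qquad E(\zeta_j-1)^k=(-1)^k(1-k)\quad(k\ge0).
\end{equation}
We also need an elementary inequality. If $\varphi(t)=\sum_k\varphi_kt^k$ has norm at most one for $|t|<R$, then $\|\varphi_k\|\le R^{-k}$. Treating $R\ge2$ and $R<2$ separately gives
\begin{equation}\label{taylor}
\Big\|\sum_{k\le M}\varphi_k-\varphi(1)1\{R\ge2\}\Big\|\le2(2/R)^M.
\end{equation}

Fix $\xi$ with $\|\xi-\xi^0\|\le\lambda_0$, and choose $\cB$ with $K_\cB(\xi)\le C\lambda_0$. Consider the two functions of $D$
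$$\varphi(t)=\hat f_l\big(w^D\{\xi+t(\zeta-1)\xi\}\big),\qquad
\bar\varphi(t)=\hat f_l\big(\xi^0+t(w^D\zeta\xi-\xi^0)\big),$$
whose arguments agree at $t=1$. Lemma \ref{diff} applies to both when
$$|t|<R=c\lambda/\{\lambda_0+\|(\zeta-1)\xi\|\},$$
since their increments satisfy $|v_j|\le(1+3|t|)|\xi_j|$. By Lemma \ref{alg}, both then differ from $f_l(0)$ by at most $C^{l+1}\nu$ in $\|\cdot\|_\kappa$. Lemma \ref{conc}, applied to $(\zeta-1)\xi$, gives $E_\zeta R^{-k}\le(2\omega)^{-k}$ for $k\le2M$, once $C_2$ is large.

Define $b_{lk}=E_\zeta\varphi_k$ and $\bar b_l=E_\zeta\sum_{k\le M}\bar\varphi_k$. By Cauchy's inequalities and (\ref{taylor}),
\begin{equation}\label{bbound}
\|b_{l0}-f_l(0)\|_\kappa+\sum_{k=1}^{2M}\omega^k\|b_{lk}\|_\kappa\le C^{l+1}\nu,\qquad
\Big\|\sum_{k\le M}b_{lk}-\bar b_l\Big\|_\kappa\le C^{l+1}\omega^{-M}.
\end{equation}
By the last identity in (\ref{zeta}), $\sum_lq^lb_{lk}(D)$ equals $\Lambda_k(y_x+\varsigma q,D)/\{\varsigma\pi(y_x;\gamma_i)\}$.

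The function $\bar b_l$ has a simple form. If $P_l$ is the Taylor polynomial of degree $M$ of $\hat f_l$ at $\xi^0$, then $\bar b_l(D)=E_\zeta P_l(w^D\zeta\xi)$. By (\ref{zeta}), the expectation removes every monomial of degree two or more in some $\xi_j$. Hence
\begin{equation}\label{multi}
\bar b_l(D)=\sum_{S\subset I\setminus D,\ |S|\le M}P_{lS}(\xi),
\end{equation}
where $P_{lS}$ is linear in each $\xi_j$, $j\in S$, and free of the others. Since $U(0,w\xi^0)=0$, we have $\hat f_l(w\xi^0)=f_l(0)$ for $w$ near one. So $P_l(w\xi^0)=f_l(0)$ for all $w$. Comparing coefficients in $w$ gives
\begin{equation}\label{zero}
P_{l\emptyset}=f_l(0),\qquad P_{lS}(\xi^0)=0\quad(S\ne\emptyset).
\end{equation}

\subsection*{A.5\quad Solution of the recursion}

Keep $\xi$ fixed. Consider series $a=\sum_{m\le2M}t^ma_m$ modulo $t^{2M+1}$, with $a_m$ defined on $\cD_{2M-m}$. Put $\tn a_\kappa=\sum_m\omega^m\|a_m\|_\kappa$ and $\cW=\sum_k(-t)^k\cW_k$. By Lemma \ref{alg}, these series form a Banach algebra and $\tn{\cW(a,b)}_1\le\tn a_1\tn b_\kappa$. Also $\cW(1,b)=b$ and $\cW(a,1)=a$.

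Put $b_l=\sum_kt^kb_{lk}$ and $Q(t,D)=y_x+\varsigma q(t,D)$. Equation (\ref{rec}) becomes $\sum_l\cW(q^l,b_l)=0$, that is,
$$q=-b_0-\cW(q,b_1-1)-\sum_{l\ge2}\cW(q^l,b_l).$$
By (\ref{bbound}), $\tn{b_0}_\kappa+\tn{b_1-1}_\kappa\le C\nu$ and $\tn{b_l}_\kappa\le C^{l+1}$. The right side is therefore a contraction of a ball of radius $C\nu$. Its fixed point satisfies
\begin{equation}\label{qbound}
\sum_{m\le2M}\omega^m\|q_m\|_1\le C\nu\le C\omega^6\Delta/r.
\end{equation}
As $F$ is injective in $q$ near the origin, the constant term satisfies $y_x+\varsigma q_0(D)=y(x,\hat\gamma(w^D\xi))$. The recursion then forces $\varsigma q_m=Q_m$ for $m\ge1$. In particular, $q_m(D)$ is holomorphic in $(x,\xi)$, does not depend on $\cB$, and does not involve $\xi_j$ for $j\in D$.

Let $a_t=\sum_{m\le M}t^mq_m$ on $\cD_M$, and let $a$ be its value at $t=1$. The function
$$t\mapsto\sum_l\sum_{k\le M}(-t)^k\,\cW_k\Big(a_t^l,\sum_{m\le M}t^mb_{lm}\Big)(\emptyset)$$
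is holomorphic and bounded by $C$ for $|t|<\omega$, by Lemma \ref{alg}. Its Taylor coefficients of degree at most $M$ vanish, by (\ref{rec}). By Schwarz's lemma its modulus at $t=1$ is at most $C\omega^{-M}$. The second bound in (\ref{bbound}) and Lemma \ref{alg} now give
\begin{equation}\label{small}
\Big|\sum_l\sum_{k\le M}(-1)^k\cW_k(a^l,\bar b_l)(\emptyset)\Big|\le C\omega^{-M},
\end{equation}
uniformly for $\|\xi-\xi^0\|\le\lambda_0$.

\subsection*{A.6\quad The distribution of $R_i^\star$}

By (\ref{multi}), $\partial_T\bar b_l(\emptyset)=\sum_{S\supset T}P_{lS}(\xi)$. By inclusion and exclusion, $\sum_{T\subset S}(-1)^{|T|}\partial_T(a^l)(\emptyset)=a(S)^l$. Using (\ref{zero}) and writing $z=\xi-\xi^0$, we find that the sum in (\ref{small}) equals $F(a(\emptyset),0)+G(z)$, where
$$G(z)=\sum_l\ \sum_{1\le|S|\le M}a(S)^l\,P_{lS}(\xi^0+z).$$
Thus $G$ is holomorphic and bounded by $C$ for $\|z\|<\lambda_0$.

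In each product, $a(S)^l$ depends only on $(z_j)_{j\notin S}$. The other factor is affine in each $z_j$, $j\in S$, is free of the remaining variables, and has no constant term by (\ref{zero}). The $Z_j$ are independent and centred. It follows that every homogeneous Taylor polynomial of $G$ has mean zero at $z=Z$.

Let $\cG$ be the event $\|Z\|\le\lambda_0/2$, which depends neither on $x$ nor on $Y_i$. For large $C_1$, Lemma \ref{conc} gives $E(2\|Z\|/\lambda_0)^M\le\omega^{-M}$, and hence $P(\cG)\ge1-\omega^{-M}$. Apply (\ref{taylor}) to $t\mapsto G(tZ)$ with $R=\lambda_0/\|Z\|$, and take expectations. This gives $|E\{1_\cG G(Z)\}|\le C\omega^{-M}$. By (\ref{small}), the holomorphic function $\mathcal E(x)=E\{1_\cG\Lambda(Q(x),\gamma_i)\}$ therefore satisfies
\begin{equation}\label{final}
|\mathcal E(x)|\le C\varsigma\,\pi(y_0;\gamma_i)\,\omega^{-M}\qquad(|x-x_0|\le c\varsigma).
\end{equation}

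On $\cG$, (\ref{qbound}) gives $|Q(x)-y_x|\le C\varsigma\nu$ on this disc. By Cauchy's inequality, $Q'(x_0)\ge V_i^{1/2}-C\nu\ge c$. Since $x_0\in J$ is arbitrary, the function $Q$ of Section 2 is an increasing bijection of the line on $\cG$. As in (\ref{target}), for real $x\in J$,
$$\mathcal E(x)=P(\cG,\ R_i^\star\le x)-P(\cG)P(\varepsilon_i\le x).$$
By (A2), the density of $Y_i$ is at least $\pi(y_0;\gamma_i)/2$ on an interval of length $c\varsigma$. So $\varsigma\pi(y_0;\gamma_i)\le C$, and (\ref{final}) gives $|\mathcal E(x_0)|\le C\omega^{-M}$. Cauchy's inequality applied to (\ref{final}) also gives $|\mathcal E'(x_0)|\le C\omega^{-M}f(x_0)$, where $f$ is the density of $\varepsilon_i$. The first bound controls the half-lines. The second, after integration, controls every Borel subset of $J$. Adding $P(\cG^c)\le\omega^{-M}$ proves (\ref{bound1}). \hfill$\square$

\end{document}
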